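# Possible and Necessary Winners in Social Polls Are Hard on Threshold Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a social poll, agents vote one at a time. Each follows the majority of her friends who voted earlier, provided that it supports one of her preferred candidates. Gaspers, Naroditskiy, Narodytska and Walsh showed that, for unweighted agents and a bounded number of candidates, possible and necessary winners can be computed in polynomial time on networks of bounded treewidth. We prove that this does not extend to bounded clique-width unless P = NP. With three candidates, the two problems are NP-complete and co-NP-complete on threshold graphs, which have clique-width at most two, and on bipartite chain graphs. Both problems become polynomial with two candidates, or with boundedly many candidates on any proper hereditary subclass of either class. With four candidates, we prove hardness on every hereditary class of networks that contains arbitrarily large half graphs.

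## 1 Introduction

When a poll runs on a social network, participants can see how their friends have voted, so the result depends on the order of participation. Gaspers et al. [8] asked which candidates win for some order and which win for every order. Both questions are intractable in general. Their main positive result is a dynamic program for networks of bounded treewidth.

Bounded treewidth excludes even one large group of mutual friends. It is therefore natural to ask whether the result extends to networks that are dense but simply structured. For many graph problems it does, with clique-width in place of treewidth [4].

A basic test case is a network with a core and a periphery. All core members are friends, and each peripheral agent knows an initial segment of one fixed ranking of the core. These networks are the *threshold graphs*. They have clique-width at most two, and they are at once cographs, split graphs and interval graphs. With a fixed set of candidates, a poll on such a network is just a string over a fixed alphabet.

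We show that these polls are already intractable with three candidates and unweighted agents. The source of hardness is a long sequence of nested neighborhoods, known as a half graph. With four candidates, both problems are hard on every hereditary class that contains arbitrarily large half graphs.

A reduction for these networks cannot use separate gadgets, since a vote cannot be shown to one agent without being shown to everybody with a larger neighborhood. We use a conservation law instead. The margins by which the agents see their intended candidates lead have a sum that does not depend on the voting order. By making this sum as small as possible, we turn majority conditions into equations.

## 2 Problem Statement

We use the refined model of [8]. The agents are the vertices of a graph $G=(V,E)$, and adjacent agents are friends. Each agent $v$ has a set $P(v)$ of $k>1$ preferred candidates, which contains her top choice $p_1(v)$.

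The agents vote in some linear order. If more than half of the friends who precede $v$ voted for the same candidate in $P(v)$, then $v$ does so too. Otherwise she votes for $p_1(v)$. The *score* of a candidate is its number of votes, and all candidates of maximum score win.

The *unweighted possible winner* problem (UPW) asks whether a given candidate wins for some order. The *unweighted necessary winner* problem (UNW) asks whether it wins for every order. An order serves as a certificate, so UPW is in NP and UNW is in co-NP.

All our lower bounds have $k=2$. We write $(a,b)$ for the preferences of an agent with preferred set $\{a,b\}$ and top choice $a$.

## 3 Overview of Results

With three candidates, both problems are hard on threshold graphs and on chain graphs (Theorem 2). Hence, unless P = NP, clique-width cannot replace treewidth in Theorem 1, Corollary 1 or Corollary 2 of [8]. Chain graphs are bipartite, so this also strengthens Theorems 5 and 6 of [8].

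Theorem 2 is tight in two respects. Two candidates are easy on every network (Theorem 1), and every smaller hereditary class is easy for a bounded number of candidates (Corollary 1).

With four candidates we also obtain hardness on co-chain graphs (Theorem 3). Ramsey's theorem then gives the result for all hereditary classes with large half graphs (Corollary 2). As a by-product, it is NP-complete to decide whether a two-candidate poll on a threshold graph can be ordered so that everybody votes for her top choice (Corollary 3).

| # cands | graph class | UPW | UNW | reference |
|---|---|---|---|---|
| $O(1)$ | bounded treewidth | P | P | [8] |
| 2 | all graphs | P | P | Thm 1 |
| $O(1)$ | a proper hereditary subclass of the threshold, chain or co-chain graphs | P | P | Cor 1 |
| 3 | threshold graphs | NPC | co-NPC | Thm 2 |
| 3 | chain graphs | NPC | co-NPC | Thm 2 |
| 4 | co-chain graphs | NPC | co-NPC | Thm 3 |
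| 4 | any hereditary class with arbitrarily large half graphs | NPC | co-NPC | Cor 2 |

*Table 1: Complexity by number of candidates and class of networks.*

## 4 Related work

Possible and necessary winners were introduced by Konczak and Lang [10] for incomplete preferences, and were studied for many voting rules by Xia and Conitzer [13].

The closest work is that of Gaspers et al. [8]. They prove hardness of the possible winner problem on disjoint unions of short paths, using either weights or unboundedly many candidates. Their hardness results for unweighted agents and a fixed set of candidates, including their only one for necessary winners, embed an arbitrary hitting set instance in the network. We know of no earlier hardness result in that setting for a class of bounded clique-width.

The order of updates has also been studied in opinion diffusion, where agents start with visible opinions and revise them. Bredereck and Elkind [3] find an optimal order in polynomial time for two opinions, and Auletta et al. [2] prove hardness for three. Faliszewski et al. [6] prove hardness of finding a winning diffusion order on society graphs. De, Dey and Sanyal [5] study control of who takes part in an online poll.

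Our conservation law uses the familiar energy function of symmetric threshold networks [9]. Theorem 1 uses standard ideas: flooding as in [3], and counting over twin classes as in [11]. The Ramsey argument in Corollary 2 is also standard, and the three classes it produces are among the minimal classes of Alekseev [1].

## 5 Preliminaries

**Graph theory.** A class of graphs is *hereditary* if it is closed under induced subgraphs. Vertices $u,v$ are *twins* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This is an equivalence relation. Each twin class is a clique or an independent set, and two classes are joined completely or not at all [11].

A graph *contains a half graph of order $r$* if it has distinct vertices $x_1,\dots,x_r,y_1,\dots,y_r$ such that $x_iy_j$ is an edge exactly when $j\le i$. Edges among the $x_i$ and among the $y_j$ are unrestricted.

**Networks as words.** A word over $\{x,y\}$ defines a graph with one vertex per letter. Let $X$ and $Y$ be the sets of $x$-letters and $y$-letters.

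> A vertex of $Y$ and a vertex of $X$ are adjacent exactly when the $Y$-vertex stands to the left of the $X$-vertex.

The side $X$ is a clique if $\kappa_X=1$ and is independent if $\kappa_X=0$, and likewise for $Y$. The *types* $(\kappa_X,\kappa_Y)=(0,0)$, $(0,1)$ and $(1,1)$ give the *chain*, *threshold* and *co-chain* graphs, respectively (see [12]). Type $(1,0)$ gives the threshold graphs again, by reversing the word and exchanging the sides, and we do not use it. Thus $\kappa_X=1$ always refers to co-chain graphs.

"Left" and "right" refer to the word, while "before" and "after" refer to an order of the vertices in time.

**NP-complete problems.** An instance of Positive 1-in-3-SAT is a list of clauses, each consisting of three distinct unnegated variables. It is NP-complete to decide whether some assignment makes exactly one variable true in each clause [7, problem LO4].

## 6 Tractable cases

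**Theorem 1.** *UPW and UNW can be solved in polynomial time (i) for two candidates, and (ii) whenever the number of candidates and the number of twin classes are bounded by constants.*

*Proof.* (i) Every agent has both candidates in her preferred set. Fix a candidate $a$. If a component contains an agent with top choice $a$, then a breadth-first order from this agent makes the whole component vote $a$. In the other components nobody ever votes $a$. This gives the maximum score of each candidate, which decides both problems.

(ii) Describe a partial poll by counting, for each twin class, each preference type and each candidate, the agents of that class and type who have voted for that candidate. There are constantly many counters, and hence polynomially many states. A state determines which kinds of agents remain and how each would vote next. A search of the state graph finds all achievable final scores. ∎

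**Corollary 1.** *For a bounded number of candidates, UPW and UNW are polynomial on every proper hereditary subclass of the chain graphs, of the threshold graphs, or of the co-chain graphs.*

*Proof.* Every word of length $r$ is a subsequence of $(yx)^r$, so the subclass omits the graph of $(yx)^r$ for some $r$. The words of its members therefore have at most $2r$ maximal runs of equal letters. The letters of a run are twins, and Theorem 1 applies. ∎

## 7 Intractable cases

**Theorem 2.** *UPW is NP-complete and UNW is co-NP-complete on threshold graphs, and also on chain graphs, even with three candidates and two preferred candidates per agent.*

**Theorem 3.** *UPW is NP-complete and UNW is co-NP-complete on co-chain graphs, even with four candidates and two preferred candidates per agent.*

We prove the theorems together. Lemma 1 expresses an ordering problem on signed words as a poll. Lemmas 2 and 3 encode a formula as a game in which vertices must see prescribed sums. Lemma 4 replaces these prescribed sums by majority conditions.

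### 7.1 Signed words

In a *signed word*, every vertex has a sign $\sigma(v)\in\{+1,-1\}$ and a *demand* $\delta(v)\in\{0,1\}$. We write signs as superscripts. For a set $A$ of vertices, let

$$f_A(v)=\sum_{u\in A\cap N(v)}\sigma(u).$$

If $A$ is the set of predecessors of $v$ in an order, then $v$ *sees* $f_A(v)$, and its *surplus* is $\sigma(v)f_A(v)-\delta(v)$. The order is *valid* if no surplus is negative. Every edge is counted once, at its later endpoint, so in every order the surpluses add up to

$$\sum_{uv\in E}\sigma(u)\sigma(v)-\sum_{v\in V}\delta(v).$$

We call this number the *cost* of the word.

A signed word is *admissible* if one of the following holds.

- We have $\kappa_X=0$, and every negative vertex of demand 0 has only negative neighbors.
- We have $\kappa_X=1$, the word starts with $x^-$ and ends with $y^+$, these two letters are exactly the vertices of demand 0, and each sign occurs at least twice.

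**Lemma 1.** *From an admissible word one can construct in polynomial time an instance of UPW and an instance of UNW, on graphs of the same type, with $3+\kappa_X$ candidates and $k=2$. The word has a valid order iff the first is a yes-instance, and iff the second is a no-instance.*

*Proof.* Let the word have $n$ vertices, of which $n_+$ are positive and $n_-$ are negative. Call an order *clean* if all positive vertices vote $a$ and all negative vertices vote $c$. A vertex of demand 1 gets preferences $(b,a)$ if it is positive and $(b,c)$ if it is negative.

**Chain and threshold graphs.** A vertex of demand 0 gets $(a,c)$ if it is positive and $(c,b)$ if it is negative.

Suppose that the predecessors of $v$ have voted according to their signs. Then $v$ does so iff its surplus is nonnegative. For a negative vertex of demand 0 both statements always hold, and in the other cases this is the voting rule. So the clean orders are exactly the valid ones.

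Add $n$ isolated agents with preferences $(a,b)$ and $n+n_+$ with preferences $(b,a)$. This preserves the type. In every order,

$$\mathrm{score}(a)\le n+n_+\le \mathrm{score}(b),\qquad \mathrm{score}(c)\le n,$$

and $a$ ties with $b$ iff the order is clean. Hence $a$ is a possible winner iff a valid order exists. After adding one more isolated agent $(a,b)$, candidate $b$ loses exactly in the clean orders.

**Co-chain graphs.** The first letter gets $(c,e)$ and the last gets $(a,e)$. Let $M=\max(n_+,n_-)$, and add $M$ padding agents with preferences $(b,e)$ to $X$. Nobody has top choice $e$, so nobody ever votes $e$.

The distinguished candidate is $a$ if $n_+=M$, and $c$ otherwise. It wins iff no original vertex votes $b$, that is, iff the order is clean. With $M-1$ padding agents instead, $b$ loses exactly in the clean orders.

A valid order followed by the padding agents is clean. Conversely, delete the padding agents from a clean order. Every vertex of demand 1 saw a strict majority for its own candidate, so its surplus is nonnegative.

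It remains to check the end letters. Let $s$ be the first letter, whose neighbors all lie in $X$, and let $v$ be the earliest negative vertex other than $s$. The only negative friend that can precede $v$ is $s$. So $v\in X$, the vertex $s$ precedes $v$, and no positive vertex of $X$ precedes $v$. Hence $s$ sees 0. The last letter is symmetric. ∎

### 7.2 A selection problem

An instance of Pair Selection is a sequence of *items*. Each item is either a *pair* of nonnegative integers or a *test* $(j,r)$ with $j,r\ge0$, and all numbers are written in unary. We must choose one number from each pair. A test $(j,r)$ requires that exactly $r$ of the pairs preceding it have a chosen number that is at least $j$.

**Lemma 2.** *Pair Selection is NP-hard, even if the last item is a test $(j,0)$ with $j$ larger than all numbers in the pairs.*

*Proof.* Take an instance of Positive 1-in-3-SAT. Number the variable occurrences $1,\dots,N$ so that clause $h$ consists of occurrences $3h-2,3h-1,3h$. Let $\mathrm{prev}(o)$ be the previous occurrence of the variable of $o$, or 0 if there is none. List the following items.

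1. For each clause $h$ in turn, the pairs $\{o,\mathrm{prev}(o)\}$ of its three occurrences, followed by the test $(3h-2,1)$.
2. For the last occurrence $o$ of each variable, the pair $\{o,0\}$.
3. The tests $(j,N+1-j)$ for $j=1,\dots,N+1$.

Call $o$ *true* if $o$ is chosen from $\{o,\mathrm{prev}(o)\}$. The tests in step 3 hold iff each of $1,\dots,N$ is chosen exactly once. The number $o$ lies in its own pair and in exactly one other, which belongs to the next occurrence of its variable or to step 2. So these tests can be met iff all occurrences of each variable have the same truth value.

For $o$ in clause $h$ we have $\mathrm{prev}(o)<3h-2$. The test following clause $h$ therefore says that exactly one of its occurrences is true. ∎

### 7.3 A game with quotas

A *game* is a word $\Pi$ in which every vertex has a sign and an integer *quota* $q(v)$. When the set $A$ has been played, the *load* of $v$ is $f_A(v)$. A *play* is a sequence of distinct vertices, each played when its load equals its quota.

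**Lemma 3.** *Fix a type and an integer $C\ge1$. From an instance as in Lemma 2, one can construct in polynomial time a game $\Pi$ with polynomially bounded quotas, and a set $\Pi_1\subseteq\Pi$ of at least two vertices, with the following properties.*

*(a) If the instance has a solution, then some play contains all of $\Pi$.*

*(b) If some play contains a vertex outside $\Pi_1$, then the instance has a solution.*

*(c) There is a set $Z\subseteq\Pi\setminus\Pi_1$ of positive vertices that outnumbers the negative vertices of $\Pi$ by more than $2C$. If $\kappa_Y=1$, then $Z\subseteq Y$. Otherwise $Z\subseteq X$ is a final segment of the word, and its quotas are equal. If $\kappa_X=1$, then $\Pi\setminus\Pi_1$ also contains a set $Z'\subseteq X$ of $|Z|$ positive vertices.*

*Proof.* **The first part.** All vertices of $\Pi_1$ are positive. Each pair gives two vertices of $X$, called *coins*, one for each of its numbers. Each test gives a vertex of $Y$. Arrange them so that a test $(j,r)$ is to the left of exactly the coins with number at least $j$.

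We also use *ticks*. The $Y$-ticks stand to the left of all coins and tests, and the $X$-ticks stand to their right. Every tick is thus adjacent to the whole opposite side.

Let $H$ be the number of coins plus one. Form a sequence of *slots* that alternate between $X$ and $Y$, each holding one tick, one test, or the two coins of one pair. The items appear in their given order, each is immediately preceded by $2H$ or $2H+1$ ticks, and the last slot holds the last test. Vertices in consecutive slots are adjacent.

A tick or coin is adjacent to both coins of another slot or to neither. Its quota is the number of earlier slots to which it is adjacent. The quota of a test $(j,r)$ is $r$ plus the number of adjacent ticks and tests in earlier slots. Given a solution, we can therefore play through the slots in order, taking the chosen coin from each pair.

**Complete the play.** We extend this play by new vertices, and we define the quota of each new vertex to be its load when it is played. We will check that these loads are given by formulas that do not involve the solution. The game is then defined whether or not a solution exists.

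Append a set $Z$ of $K$ positive vertices at the right end, in $Y$ if $\kappa_Y=1$ and in $X$ otherwise. We fix $K$ below. In both cases a vertex of $Z$ is adjacent to all other vertices of $Y$ and to no vertex of $\Pi_1\cap X$. Play $Z$, and then go through the items in reverse order.

- At a test, insert a negative $Y$-vertex next to it in the word, and play this *copy*. It cancels the effect of the test on all coins.
- At a pair, play new $Y$-ticks of a suitable sign until the remaining coin has load equal to its quota. Then play that coin.

To analyze the second step, let $\Lambda$ be the signed number of played $Y$-ticks plus $\kappa_X$ times the number of played $X$-vertices. The load of an unplayed coin is $\Lambda$ plus the contribution of tests and copies. All tests after the current pair have been cancelled. So we must restore $\Lambda$ to the value it had just before the first coin of this pair was played. The number of ticks needed is $O(|\Pi_1|)$ and does not depend on the solution.

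Finally, if $\kappa_X=1$, append a set $Z'$ of $K$ positive $X$-vertices to the right of $Z$, and play it last.

A vertex of $Z\cup Z'$ or a new tick is adjacent to all coins or to none, so its load does not depend on the solution. When the copy of a test $(j,r)$ is played, its load counts $r$ coins from earlier pairs and all adjacent coins of later pairs. This does not depend on the solution either. We have proved (a).

Let $B$ be the number of vertices outside $Z\cup Z'$, which does not depend on $K$. Taking $K=2B+2C$ gives (c).

**Check a play.** Suppose that a play leaves $\Pi_1$. Let $z$ be its first vertex outside $\Pi_1$, and let $R\subseteq\Pi_1$ be the set played before $z$.

The load of $z$ is at most $B$. New ticks, copies and vertices of $Z'$ have quota at least $K-B>B$, so $z\in Z$. Its quota is at least $|\Pi_1\cap Y|$, which forces $\Pi_1\cap Y\subseteq R$. The quota of the last test is its whole degree in $\Pi_1$, so $R$ also contains all $X$-ticks. Thus $R$ contains all ticks and tests of $\Pi_1$.

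We prove the following by induction on $i$.

> The set $R$ contains exactly one vertex from each of the first $i$ slots. If $A$ is the set of these vertices, then the quota of each $v\in A$ equals its number of neighbors in $A$ from earlier slots.

Assume this for some $i$ smaller than the number of slots. The quotas in $A$ then add up to the number of edges inside $A$. Each such edge contributes one to the load at which one of its endpoints is played. There is no room for further contributions, so **every vertex of $R\setminus A$ is played after all its neighbors in $A$**.

If slot $i+1$ holds a tick, the claim extends by the definition of its quota. Otherwise, let $v$ be the first vertex played from $R\setminus A$. Its load is exactly its number of neighbors in $A$. Suppose that $v$ lies in a slot $j>i+1$.

- If $v$ is a tick or a coin, its quota counts all these neighbors and also slot $j-1$.
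- If $v$ is a test, its quota counts all these neighbors except coins, and at least $H$ further $X$-ticks.

In both cases the quota exceeds the load, a contradiction. Hence $v$ lies in slot $i+1$.

If $v$ is a test, the equality of load and quota extends the claim. It also says that the coins in $A$ satisfy this test.

If $v$ is a coin, suppose that its partner also belongs to $R$. The neighbors in $A$ already exhaust the quotas of both coins, so both are played before the tick in slot $i+2$. The load of that tick then exceeds its quota, a contradiction. So the claim extends here too.

At the end of the induction, the coins in $R$ form a solution. This proves (b). ∎

### 7.4 From quotas to majorities

**Lemma 4.** *For each type there are a constant $\omega\ge0$ and a polynomial-time construction that maps an instance as in Lemma 2 to an admissible word $W$. The instance has a solution iff $W$ has cost $\omega$ and has a valid order.*

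*Proof.* The word $W$ consists of the game $\Pi$ of Lemma 3, whose vertices get demand 1, and a set $F$ of further vertices called the *frame*. We will arrange that

$$f_F(v)=\varphi(v):=\sigma(v)+q(v)-f_\Pi(v)\qquad\text{for all }v\in\Pi. \tag{1}$$

If the set $R$ of vertices after $v\in\Pi$ lies in $\Pi$, then $v$ sees $\sigma(v)+q(v)-f_R(v)$. Consequently:

> (∗) A final segment of an order that lies within $\Pi$ has all surpluses zero iff its reversal is a play.

**The constants.** If $\kappa_X=0$, put $\omega=0$, $C=3$ and $(\alpha_0,\beta_0)=(-1,-\kappa_Y)$.

If $\kappa_X=1$, we need one fixed gadget. The *value* of a gap between consecutive letters is the sum of the signs of the neighbors that a new $X$-vertex would have there. Values of consecutive gaps differ by at most one. A *starter* is an admissible word that has a valid order, and has a *marked* gap of value 1 to the right of a gap of value 4 and of a gap of value $-2$. An example is

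$$x^-\,(y^-)^6\,(y^+)^3\ \big|\ (x^-)^8\,(y^+)^{14}\,(x^+)^{13}\,y^+ .$$

The gaps after its first three blocks have values $4,-2,1$. For a valid order, take the two end letters and then the following groups:

| group | six of $(y^+)^{14}$ | $(x^-)^8$ | $(y^-)^6$ | rest of $(y^+)^{14}$ | $(y^+)^3$ | $(x^+)^{13}$ |
|---|---|---|---|---|---|---|
| its first vertex sees | $1$ | $-1$ | $-1$ | $1$ | $1$ | $2$ |

Later members of a group have larger surplus than its first member.

The cost of a starter is a nonnegative integer. Fix a starter $S$ of **minimum cost**, and call this cost $\omega$. We do not need to identify $S$, because it is a finite object independent of the input. Put $C=\omega+|S|+3$ and $\alpha_0=1$. Let $\beta_0=f_S(y)$ for a new $Y$-vertex $y$ in the marked gap.

For every type, build $\Pi$ with this $C$, and let

$$D=|\Pi|+2C+1+\max_{v\in\Pi}|\varphi(v)|.$$

**The body of the frame.** We describe a signed word by a walk in the integer plane, with coordinates $(\alpha,\beta)$ and initial point $(\alpha_0,\beta_0)$. A letter $y^\pm$ changes $\alpha$ by $\pm1$, and a letter $x^\pm$ changes $\beta$ by $\mp1$. Put $\lambda=\kappa_X+\kappa_Y$. A *lap* is the closed axis-parallel walk through

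$$(-D,\lambda),\ (D,\lambda),\ (D,D),\ (D,-D),\ (D,-1),\ (-D,-1),\ (-D,\lambda).$$

Its letters $y^+$ occur at $\beta=\lambda$, its letters $y^-$ at $\beta=-1$, and its $X$-letters at $\alpha=\pm D$.

If $\kappa_X=0$, the initial point lies on the lap. If $\kappa_X=1$, we first walk along the line $\alpha=1$ to $(1,-1)$, and we return the same way at the end.

We go around the lap once for each letter of $\Pi$. During the $i$th lap we insert the $i$th letter $v$ of $\Pi$ into the word, without moving in the plane. If $v\in X$, we insert it at $(\varphi(v),\lambda)$. If $v\in Y$, we insert it at $(D,\varphi(v))$.

For chain graphs we make one change. The vertices of $Z$ come last in $\Pi$ and share the same $\varphi$. We insert them all at the point of the first one and end the walk there.

The letters that are steps of the walk form the *body*. Its positive letters get demand $\kappa_X$ and its negative letters get demand 1. The walk ends at $\beta=\beta_0$ for every type, so the body has the same number $p$ of letters $x^+$ and $x^-$. It makes at least two full laps, and $p\ge D$. If $\kappa_Y=1$, the walk is closed, so the body also has equally many letters $y^+$ and $y^-$.

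**The rest of the frame.** If $\kappa_X=0$, we prefix the word by $y^-(x^-)^{p+1}$. The first letter, called $y^*$, has demand 1. The other $p+1$ letters, called *seeds*, have demand 0, and their only neighbor is $y^*$.

If $\kappa_X=1$, we put the word into the marked gap of $S$. To the left of that gap, $S$ has gaps of all values from $-2$ to $4$. For each value $-2,-1,0$, insert $p$ letters $x^-$ into one such gap. For each value $2,3,4$, insert $p$ letters $x^+$ into one such gap. These $6p$ *regulators* have demand 1.

The resulting word $W$ is admissible and has polynomial length. To verify (1), consider a vertex of $\Pi$ inserted at $(\alpha,\beta)$.

- The frame outside the body contributes $\alpha_0$ to an $X$-vertex and $\beta_0$ to a $Y$-vertex. Here we use that the regulators have total sign zero and lie to the left of the body.
- The body letters on the opposite side contribute $\alpha-\alpha_0$ or $\beta-\beta_0$, respectively.
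- The body letters on the same side are either not adjacent to the vertex or have total sign zero.

So $f_F$ equals $\alpha$ for an $X$-vertex and $\beta$ for a $Y$-vertex, as required.

**Order construction.** Suppose that the instance has a solution.

If $\kappa_X=0$, start with the seeds and the body letters $x^+$, which all see 0. Next comes $y^*$, which sees $p-(p+1)=-1$. Then come the body letters $x^-$, which see $-1$.

If $\kappa_X=1$, start with a valid order of $S$, whose total surplus is $\omega$. Then repeat the following round $p$ times:

1. one body letter $x^+$;
2. one regulator from each of the gaps of value $-2,-1,0$ in $S$, in this order;
3. one body letter $x^-$;
4. one regulator from each of the gaps of value $4,3,2$ in $S$, in this order.

Each of these vertices sees exactly its own sign, and the signs in a round add up to zero.

For every type, continue with the $Y$-letters of the body. If $\kappa_Y=1$, alternate between $y^-$ and $y^+$, starting with $y^-$. Otherwise use any order. Each $y^-$ sees $-1$, and each $y^+$ sees $\lambda-\kappa_Y=\kappa_X$, which is its demand.

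Finish with the reversal of the play from Lemma 3(a). By the calculations above and (∗), all surpluses outside the starter are zero. So the order is valid and $W$ has cost $\omega$.

**The frame votes early.** Conversely, suppose that $W$ has cost $\omega$ and a valid order. Every surplus lies between 0 and $\omega$, so every vertex sees a number of absolute value at most $\omega+1\le C$.

Let $R$ be the longest final segment of the order that lies in $\Pi_1$, and let $v$ be the vertex just before it. Then $v$ sees $f_F(v)+f_{\Pi\setminus R}(v)$. We claim that $v\notin F$.

If $v$ were a seed, it would come after $y^*$ and have surplus $1>\omega=0$. Every other frame vertex $u$ satisfies one of two conditions:

1. $|f_F(u)|\ge D-C$;
2. $|f_F(u)|\le C$, and $u$ is adjacent to all of $Z$ or to all of $Z'$.

We check this for each kind of frame vertex.

- The $X$-letters of the laps satisfy condition 1. So does $y^*$, since $f_F(y^*)=-(p+1)$.
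- The $Y$-letters of the body satisfy condition 2. They are adjacent to $Z$ through the clique $Y$ or, in a chain graph, because they stand to its left.
- If $\kappa_X=1$, the remaining $X$-vertices are those of $S$, the regulators, and the steps along $\alpha=1$. They satisfy condition 2 with $Z'$.
- For a $Y$-vertex $u$ of $S$, the number $f_F(u)$ is $f_S(u)$ plus a multiple of $p$ contributed by the regulators. If this multiple is nonzero, condition 1 holds. Otherwise condition 2 holds with $Z$.

If $v$ satisfied condition 1, it would see a number of absolute value at least $D-C-|\Pi|>C$. If it satisfied condition 2, then Lemma 3(c) would give $f_{\Pi\setminus R}(v)>2C$, and $v$ would see more than $C$. Both are impossible. Hence $v\in\Pi\setminus\Pi_1$, and the whole frame precedes $v$.

**No surplus is left.** We show that all vertices of $R\cup\{v\}$ have surplus zero. This is immediate if $\kappa_X=0$, since then $\omega=0$.

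Let $\kappa_X=1$, and let $W'$ be the subword formed by the predecessors of $v$. It contains $F$, so it is admissible, and it inherits a valid order. A gap of $W'$ at a point $(\alpha,\beta)$ of the walk has value within $|\Pi|$ of $\alpha$. The walk crosses at least twice between $\alpha=D$ and $\alpha=-D$, and $D-|\Pi|>4$. The first crossing provides gaps of values 4 and $-2$, and the second provides a gap of value 1 to their right.

So $W'$ is itself a starter, and its cost is at least $\omega$ by the choice of $S$. Its vertices therefore use up the whole surplus of $W$.

By (∗), the reversal of the final segment $R\cup\{v\}$ is a play. It contains $v\notin\Pi_1$, so Lemma 3(b) gives a solution. ∎

*Proof of Theorems 2 and 3.* Given an instance as in Lemma 2, construct $W$ by Lemma 4 and compute its cost. If the cost is $\omega$, output the polls of Lemma 1. Otherwise the instance has no solution, and we output a poll with a single agent $(b,a)$. In that poll $a$ is not a possible winner and $b$ is a necessary winner. ∎

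### 7.5 Consequences

**Corollary 2.** *Let $\mathcal G$ be a hereditary class whose members contain half graphs of arbitrarily large order. Then UPW is NP-hard and UNW is co-NP-hard on $\mathcal G$, even with four candidates and $k=2$.*

*Proof.* In a large half graph, color each pair of indices $i<j$ by whether $x_ix_j$ is an edge and whether $y_iy_j$ is an edge. By Ramsey's theorem, for every $r$ the class contains the graph of $(yx)^r$ of some type. One type occurs for infinitely many $r$. So $\mathcal G$ contains all chain graphs, all threshold graphs or all co-chain graphs. Apply Theorem 2, with an unused fourth candidate, or Theorem 3. ∎

**Corollary 3.** *With two candidates, it is NP-complete on threshold graphs, and on chain graphs, to decide whether some order makes every agent vote for her top choice.*

*Proof.* Give positive vertices preferences $(a,c)$ and negative vertices $(c,a)$. The orders in question are the valid orders when all demands are 0.

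Repeat the construction of Lemma 4 for $\kappa_X=0$ with these changes. All demands are 0, the frame is just the body, and $\varphi(v)=q(v)-f_\Pi(v)$. The walk starts at $(0,0)$, and the lap uses the line $\beta=0$ in place of $\beta=-1$. Equation (1) and property (∗) hold with the new $\varphi$.

The $X$-letters of the body can vote first and see 0. Its $Y$-letters then also see 0, in the same order as before. For the converse, the $X$-letters of the body satisfy condition 1 and its $Y$-letters satisfy condition 2. So the instance has a solution iff the word has cost 0 and a valid order. If the cost is not 0, output two friends with different top choices, which is a no-instance. ∎

## 8 Conclusions

Unless P = NP, the polynomial algorithms of [8] for bounded treewidth do not extend even to clique-width two. For any fixed number of at least three candidates, threshold graphs and chain graphs are then minimal hereditary classes on which the winner problems are hard. With at least four candidates, a hereditary class can be tractable only if it excludes large half graphs.

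This condition is not sufficient, since the hard bipartite networks of [8] contain no large half graphs. We leave open which of the classes that satisfy it are tractable for a bounded number of candidates, and whether three candidates suffice for hardness on co-chain graphs.
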